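# The Rate of Approach to a Finite-Dimensional Bayes Envelope

Claude

*Autonomous unpublished manuscript*

In a market with finitely many states, an investor can stay within $O(\sqrt n)$ of the total payoff of the best constant decision in hindsight. For log optimal portfolios the shortfall can be reduced to $O(\ln n)$. We determine its best possible order for every bounded payoff function. More generally, suppose the payoffs are bounded and span $d$ dimensions. Up to an additive $d+1$, the minimax regret is then given within a factor $4$ by the cost of smoothing the Bayes envelope, and within a factor $16d$ by the weight of binary trees inscribed in the set of payoff vectors. No smoothness or symmetry is assumed. We also show that the regret is $O(\ln n)$ exactly when the problem is mixable, and that for large $n$ it exceeds the minimax regret for i.i.d. markets by a factor of at most $O(d\ln n/\ln\ln n)$. A problem with four states attains this order for infinitely many $n$.

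## 1. INTRODUCTION

We ask how closely a sequential investor can approach the performance of the best constant decision for the empirical distribution of the market.

Let $u(b,x)$ be the payoff of portfolio $b$ when the market is in state $x$. Cover and Gluss [1] take $u(b,x)=\ln b^tx$ and let $x$ range over $M$ values. We allow any bounded $u$, so the investor may have another utility, pay a fee that depends on the portfolio held, or be confined to a list of funds. Only the vectors $(u(b,x))_x\in\mathbb R^M$ matter. Randomized decisions, scored by their expected payoffs, fill out the convex hull of these vectors. If we identify the states with the unit vectors, the payoff becomes an inner product.

We therefore adopt the following model. Decisions $a$ lie in a compact convex set $A\subset\mathbb R^d$. States $x$ lie in a compact set $X$ that spans $\mathbb R^d$. The payoff is $a\cdot x$, scaled so that $|a\cdot x|\le1$. A market with $M$ states has $d=M$, but $X$ may also be infinite. For a distribution $p$ on $X$ and for $z\in\mathbb R^d$, let

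$$W(a,p)=\int a\cdot x\,dp,\qquad W^*(p)=\max_{a\in A}W(a,p),\qquad \Phi(z)=\max_{a\in A}a\cdot z. \tag{1.1}$$

Here $W^*$ is the Bayes envelope. If $p_n$ is the empirical distribution of $x_1,\dots,x_n$ and $z_n=x_1+\dots+x_n$, then $nW^*(p_n)=\Phi(z_n)$.

A rule chooses $a_k$ as a function of $x_1,\dots,x_{k-1}$. The minimax regrets for arbitrary sequences and for i.i.d. sequences are

$$R_n=\inf\sup_{x_1,\dots,x_n}\Big[nW^*(p_n)-\sum_{k=1}^n a_k\cdot x_k\Big],\qquad \bar R_n=\inf\sup_p\Big[nW^*(p)-E_p\sum_{k=1}^n a_k\cdot x_k\Big], \tag{1.2}$$

where the infima are over rules. By convexity, $0\le\bar R_n\le R_n$. We want the order of $R_n$, and we want to know how much of it is the price of giving up the i.i.d. assumption.

The first answer is geometric. For $\lambda>0$ put

$$s_\lambda(a,p)=W^*(p)-W(a,p)+\lambda,\qquad Q_\lambda(a,v)=\max_p\frac{\int(v\cdot x)^2\,dp}{s_\lambda(a,p)}\quad(a\in A). \tag{1.3}$$

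Thus $Q_\lambda(a,v)$ is large when two decisions $a+v$ and $a-v$ have very different payoffs under a distribution for which both are nearly Bayes. A *tree* is a finite sequence $a_0,\dots,a_L$ of random points of $A$, with $a_0$ fixed and

$$a_j=a_{j-1}+\varepsilon_jv_j .$$

The $\varepsilon_j$ are independent fair signs, and $v_j$ is a function of $\varepsilon_1,\dots,\varepsilon_{j-1}$. The *weight* of the tree is $E\sum_jQ_\lambda(a_{j-1},v_j)$. Let $D(\lambda)$ be the supremum of the weights of all trees. We shall prove that

$$R_n\ \text{ has the order of }\ D_n=\inf_{\lambda>0}\,[\,n\lambda+D(\lambda)\,], \tag{1.4}$$

up to multiplicative and additive constants that depend only on $d$. The second answer is that, for fixed $d\ge4$, the largest possible order of $R_n/\bar R_n$ is $\ln n/\ln\ln n$.

The problem of approaching the Bayes envelope goes back to Robbins [2]. The methods of Blackwell [3] and Hannan [4] give $R_n=O(\sqrt n)$, which is the rate obtained in [1]. Cover [5] obtained a logarithmic rate for logarithmic utility. Abernethy, Agarwal, Bartlett and Rakhlin [6] expressed $R_n$ as a supremum over stochastic processes, and showed that bounded curvature of the envelope gives $O(\ln n)$ while corners lead to $\sqrt n$; see also [7]. For centrally symmetric $A$ and $X$, nearly optimal rules are constructed in [8, 9], but symmetry forces the rate $\sqrt n$ in every nontrivial finite-dimensional problem.

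The closest earlier result is [10]. It determines the regret of every proper loss on $M$ outcomes up to a factor of order $M\ln n$, using one forecaster for all losses, and points out that a full characterization was lacking. In smooth problems the factor $\ln n$ is the whole regret. Formula (1.4) removes it, with a rule that depends on $A$. Our trees are in the tradition of Littlestone [11] and of the sequential complexities of [12, 13].

## 2. PRELIMINARY PROPERTIES

Throughout, $c$ and $C$ denote positive absolute constants, not always the same. Note that $s_\lambda(a,p)$ is affine in $a\in\mathbb R^d$ and is at least $\lambda$ on $A$.

**LEMMA 1.** *Let $w$ be continuous on $X$, with $\int w\,dp\le W^*(p)+\lambda$ for all $p$. Then some $a\in A$ satisfies $a\cdot x\ge w(x)-\lambda$ for all $x\in X$. It may be taken to be Bayes for some distribution $\tilde p$.*

*Proof.* By the minimax theorem, $W(a,p)-\int w\,dp$ has a saddle point $(a,\tilde p)$. The value is at least $-\lambda$. ∎

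The next lemma compares finite differences with derivatives. It uses exponential perturbations as in [14], viewed as a smoothing operation as in [15].

Let $\|\cdot\|$ be the norm whose unit ball is the convex hull of $X\cup(-X)$, so that $\Phi(z)\le\|z\|$. Let $\xi=\xi'+\xi''$, where $\xi'$ has density proportional to $e^{-\|z\|}$, and $\xi''$ is independent of $\xi'$ with a smooth symmetric density supported in the unit ball. Then $E\xi=0$ and $E\|\xi\|\le d+1$. Write $\tilde F(z)=EF(z+\xi)$.

**LEMMA 2.** *Let $F$ be convex with $\Phi\le F\le\Phi+K$. Then $\tilde F$ is smooth and convex, and $\Phi\le\tilde F\le\Phi+K+d+1$. For $z\in\mathbb R^d$ and $x\in X$,*

$$e^{-1}\,x^t\nabla^2\tilde F(z)x\ \le\ \tilde F(z+x)-\tilde F(z)-x\cdot\nabla\tilde F(z)\ \le\ x^t\nabla^2\tilde F(z)x. \tag{2.1}$$

*Proof.* Convolution preserves convexity, and $\xi''$ gives smoothness. The bounds on $\tilde F$ follow from Jensen's inequality and $\Phi(z+\xi)\le\Phi(z)+\|\xi\|$.

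For $r\ge0$, a translation by $rx$ changes the density of $\xi$ by a factor between $e^{-r}$ and $e^r$. The second differences of $F$ in the direction $x$ are nonnegative. Averaging them and passing to the limit, we find that $g(r)=x^t\nabla^2\tilde F(z+rx)x$ satisfies

$$e^{-r}g(0)\le g(r)\le e^rg(0).$$

The middle term of (2.1) is $\int_0^1(1-r)g(r)\,dr$, so it lies between $e^{-1}g(0)$ and $(e-2)g(0)$. ∎

Define the *smoothing cost* $V(\lambda)$ as the infimum of the numbers $K$ for which some convex $C^2$ function $G$ satisfies $\Phi\le G\le\Phi+K$ and

$$\int x^t\nabla^2G(z)x\,dp\ \le\ s_\lambda(\nabla G(z),p)\qquad\text{for all }z,\ p. \tag{2.2}$$

Condition (2.2) is affine in $G$. Thus $V(\lambda)$ is the value of a convex program in which time does not appear.

**LEMMA 3.** $\ D(\lambda)/4\le V(\lambda)\le d\,D(\lambda)$.

*Proof.* For the first inequality, let $G$ and $K$ be as above. Let $\psi$ be the convex conjugate of $G(z)+\delta|z|^2/2$, where $|\cdot|$ is Euclidean length and $\delta>0$. Then $\psi$ is $C^2$. Each $a\in A$ equals $\nabla G(z)+\delta z$ for a unique $z$, and

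$$-K\le\psi(a)\le-\delta|z|^2/2,\qquad \nabla^2\psi(a)=H^{-1},\qquad H=\nabla^2G(z)+\delta I.$$

In particular $|\delta z|\le\sqrt{2K\delta}$. Fix $\epsilon>0$. For small $\delta$, condition (2.2) gives

$$\int x^tHx\,dp\le(1+\epsilon)s_\lambda(a,p)\qquad\text{for all }a\in A\text{ and all }p.$$

Since $(v\cdot x)^2\le(v^tH^{-1}v)(x^tHx)$, we obtain $v^t\nabla^2\psi(a)v\ge Q_\lambda(a,v)/(1+\epsilon)$.

If $a\pm v\in A$ and $|r|\le1$, then $s_\lambda(a+rv,p)\le2s_\lambda(a,p)$. Hence

$$\frac{\psi(a+v)+\psi(a-v)}2-\psi(a)=\frac12\int_{-1}^1(1-|r|)\,v^t\nabla^2\psi(a+rv)v\,dr\ \ge\ \frac{Q_\lambda(a,v)}{4(1+\epsilon)}.$$

Summing along a tree shows that its weight is at most $4(1+\epsilon)K$.

For the second inequality we use Pisier's device [16] of taking a supremum over martingales, as in [8]. The increments of a tree are orthogonal, so $D(\lambda)<\infty$. Let $U(a)$ be the supremum of the weights of trees with root $a$. Joining two trees gives

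$$U(a)\ge Q_\lambda(a,v)+\tfrac12[U(a+v)+U(a-v)]\qquad(a\pm v\in A). \tag{2.3}$$

Since $Q_\lambda$ is continuous, (2.3) persists when $U$ is replaced by its upper semicontinuous hull. Make this replacement and put

$$F(z)=\max_{a\in A}\,[\,a\cdot z+d\,U(a)\,].$$

Then $F$ is convex and $\Phi\le F\le\Phi+dD(\lambda)$.

Let $a,a'$ be maximizers for $z,z'$, and let $\bar a$ be their midpoint. Compare each maximizer with $\bar a$, add the two inequalities, and use (2.3). The result is

$$d\,Q_\lambda(\bar a,a'-a)\le(a'-a)\cdot(z'-z). \tag{2.4}$$

Since $X$ spans $\mathbb R^d$, the left side is at least a fixed positive multiple of $|a'-a|^2$. So the maximizer is unique, equals $\nabla F(z)$, and is Lipschitz in $z$.

The Hessian $H=\nabla^2F(z)$ therefore exists almost everywhere. At such a point take $z'=z+ry$ in (2.4) and let $r\to0$. With $\Sigma=\int xx^t\,dp$, this gives

$$d\,y^tH\Sigma Hy\le s_\lambda(a,p)\,y^tHy\qquad\text{for all }y.$$

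Every eigenvalue of $H^{1/2}\Sigma H^{1/2}$ is thus at most $s_\lambda(a,p)/d$. Taking the trace shows that $F$ satisfies (2.2) almost everywhere. Convolution with a smooth symmetric density of small support gives (2.2) everywhere, at an arbitrarily small increase in $K$. ∎

The last two lemmas concern trees with one step. Put

$$h(\lambda)=\max\{Q_\lambda(a,v):a\pm v\in A\}.$$

Call the problem *$(\eta,\lambda)$-mixable* if for every distribution $\pi$ on $A$ there is an $a'\in A$ with

$$a'\cdot x\ \ge\ \eta^{-1}\ln\int e^{\eta\,a\cdot x}\,\pi(da)-\lambda\qquad\text{for all }x\in X. \tag{2.5}$$

It is *mixable*, in the sense of Vovk [17], if this holds with $\lambda=0$ for some $\eta>0$. The next lemma combines Vovk's aggregating rule with the volume argument of [18]. Relations between variance bounds and approximate mixability are studied in [19].

**LEMMA 4.** *The problem is $(\eta,\lambda)$-mixable whenever $0<\eta\le1/(2h(\lambda)+2)$. Every $(\eta,\lambda)$-mixable problem, with $\lambda\ge0$, satisfies*

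$$R_n\le n\lambda+2+\eta^{-1}d\ln n. \tag{2.6}$$

*Proof.* Let $\pi$ have mean $\bar a$, and let $\sigma^2(x)$ be the variance of $a\cdot x$ under $\pi$. Apply the definition of $h$ to the midpoint and half difference of two independent draws from $\pi$. Averaging gives

$$\int\sigma^2\,dp\le2h(\lambda)s_\lambda(\bar a,p).$$

Since $e^y\le1+y+y^2$ for $y\le1$, the function $w(x)=\eta^{-1}\ln\int e^{\eta a\cdot x}\pi(da)$ is at most $\bar a\cdot x+\eta\sigma^2(x)$. Thus $\int w\,dp\le W^*(p)+\lambda$, and Lemma 1 gives (2.5).

Now let $\pi_1$ be uniform on $A$. In period $k$ apply (2.5) to $\pi_k(da)\propto e^{\eta a\cdot z_{k-1}}\pi_1(da)$. The logarithms telescope, so

$$\sum_k a_k\cdot x_k+n\lambda\ge\eta^{-1}\ln\int e^{\eta a\cdot z_n}\pi_1(da).$$

Let $a^*$ maximize $a\cdot z_n$. The set $(1-1/n)a^*+A/n$ has $\pi_1$-measure at least $n^{-d}$, and on it $a\cdot z_n\ge\Phi(z_n)-2$. ∎

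**LEMMA 5.** *If $W^*$ is not affine, then $\liminf\bar R_n/\ln n>0$. If $h(\lambda)\ge32$, then for all $n$,*

$$\bar R_n\ \ge\ \frac{h(\lambda)}{1024}\,\ln\Big(1+\frac{n\lambda}{h(\lambda)}\Big). \tag{2.7}$$

*Proof.* We average Le Cam's two-point bound along a segment. Let $dp_\theta=(1+\theta\varphi)\,dp$ for $|\theta|\le\Theta$, where

$$\int\varphi\,dp=0,\qquad \int\varphi^2dp=\sigma^2>0,\qquad \Theta|\varphi|\le\tfrac12.$$

Let $f(\theta)=W^*(p_\theta)$, and let $\Delta$ be the mass that the measure $f''$ gives to $[-\Theta/2,\Theta/2]$.

Fix a rule, and let $r_k(\theta)$ be its expected regret in period $k$ under $p_\theta$. Put $\delta=\frac14\min\{\Theta,1/(\sigma\sqrt k)\}$, and let $|\theta|\le3\Theta/4$. The chi-square divergence between $p_{\theta+\delta}$ and $p_{\theta-\delta}$ is at most $8\delta^2\sigma^2\le1/(2k)$. By Pinsker's inequality, the two laws of the past are within total variation distance $1/2$. For any single decision, the two regrets add up to at least the second difference of $f$. Therefore

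$$r_k(\theta+\delta)+r_k(\theta-\delta)\ge\tfrac12[f(\theta+\delta)+f(\theta-\delta)-2f(\theta)].$$

The integral of the bracket over $|\theta|\le3\Theta/4$ is at least $\delta^2\Delta$. So the average of $r_k$ over $[-\Theta,\Theta]$ is at least $\delta^2\Delta/(8\Theta)$. Since $\sum_{k\le n}\min\{y,1/k\}\ge\ln(1+ny)$ for $0<y\le1$, we conclude that

$$\bar R_n\ge\frac{\Delta}{128\,\Theta\sigma^2}\ln(1+n\Theta^2\sigma^2). \tag{2.8}$$

Suppose $W^*$ is not affine on a segment $[p',p'']$. Take an interior point $p$ in the support of its second derivative, $\varphi=d(p''-p')/dp$, and $\Theta$ small. Then $\Delta>0$, which proves the first assertion.

For the second, let $a,v,p$ attain $h=h(\lambda)$. Put $s=s_\lambda(a,p)$, $\mu=\int v\cdot x\,dp$ and $\varphi=v\cdot x-\mu$. Since $a\pm v\in A$, we have $|\mu|\le\min\{1,s\}$ and $|\varphi|\le2$. Hence $hs/2\le\sigma^2\le hs$, and we may take $\Theta=4s/\sigma^2\le8/h\le1/4$. Using the decisions $a\pm v$ at $\theta=\pm\Theta/2$, we get

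$$\Theta\Delta/2\ \ge\ f(\Theta/2)+f(-\Theta/2)-2f(0)\ \ge\ \Theta\sigma^2-2s=2s.$$

Thus $\Delta\ge\sigma^2$. Also $\Theta^2\sigma^2\ge\lambda/h$, so (2.8) gives (2.7). ∎

## 3. COMPOUND SEQUENTIAL BAYES RULES OF OPTIMAL ORDER

We now return to arbitrary market sequences. In analogy with (1.4), put $V_n=\inf_{\lambda>0}[n\lambda+V(\lambda)]$.

**THEOREM 1.** *Let $A\subset\mathbb R^d$ be compact and convex, let $X$ be compact and span $\mathbb R^d$, and suppose $|a\cdot x|\le1$ on $A\times X$. Then for every $n\ge1$,*

$$\tfrac14V_n-(d+1)\ \le\ R_n\ \le\ V_n+(d+1), \tag{3.1}$$

$$\tfrac1{16}D_n-(d+1)\ \le\ R_n\ \le\ d\,D_n+(d+1). \tag{3.2}$$

*Remark.* Trees give lower bounds on the regret, smoothings give rules, and the two always agree in order. Orthogonality of the increments of a tree gives $D(\lambda)=O(1/\lambda)$, which recovers the rate $\sqrt n$ of [1]. If two Bayes decisions for some $p$ have different payoffs with positive probability, a single step already has weight of order $1/\lambda$. All smaller orders of regret are governed by the same formula.

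*Proof.* By Lemma 3 it suffices to prove (3.1).

For the upper bound, let the convex function $G$ satisfy (2.2) and $\Phi\le G\le\Phi+K$. The latter bounds imply $\nabla G\in A$. Then (2.2), applied to point masses, shows that $\nabla^2G$ is bounded. We may therefore differentiate under the expectation, and $\tilde G$ also satisfies (2.2). By the right side of (2.1),

$$\int[\tilde G(z+x)-\tilde G(z)]\,dp\ \le\ W(\nabla\tilde G(z),p)+s_\lambda(\nabla\tilde G(z),p)=W^*(p)+\lambda.$$

Lemma 1 now supplies a decision $a_k$, depending only on $z_{k-1}$, with

$$a_k\cdot x\ \ge\ \tilde G(z_{k-1}+x)-\tilde G(z_{k-1})-\lambda\qquad\text{for all }x\in X. \tag{3.3}$$

Summing over $k$ gives

$$\sum_k a_k\cdot x_k\ \ge\ \tilde G(z_n)-\tilde G(0)-n\lambda\ \ge\ \Phi(z_n)-(K+d+1)-n\lambda.$$

This proves the upper bound.

For the lower bound we build a smoothing from the value functions of the game. Define

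$$TF(z)=\min_{a\in A}\max_{x\in X}\,[F(z+x)-a\cdot x].$$

The operator $T$ is monotone and preserves convexity. By backward induction, $R_n=T^n\Phi(0)$. Put

$$F_0=\Phi,\qquad F_{k+1}=\max\{\Phi,TF_k\}.$$

These functions are convex and increase with $k$. By induction they satisfy $F_k(z+y)\le F_k(z)+\Phi(y)$.

Consider a point $z=t\bar x$, where $t\ge0$ and $\bar x$ is the mean of some distribution $p$. Averaging over $p$ gives

$$T\Phi(z)\ge\Phi(z+\bar x)-\Phi(\bar x)=\Phi(z).$$

The set of such points is closed under the addition of elements of $X$, so $F_k=T^k\Phi$ on this set. Thus $F_n(0)=R_n$, and

$$\Phi\le F_k\le\Phi+R_n\quad\text{on }\mathbb R^d,\qquad 0\le k\le n. \tag{3.4}$$

For all $z$ and $p$ we have $\int F_k(z+x)\,dp-W^*(p)\le TF_k(z)\le F_{k+1}(z)$. Average this over $k=0,\dots,n-1$, and let $F=n^{-1}\sum_{k<n}F_k$. By (3.4),

$$\int[F(z+x)-F(z)]\,dp\le W^*(p)+R_n/n. \tag{3.5}$$

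The function $\tilde F$ satisfies (3.5) as well. By the left side of (2.1), for every $\lambda>R_n/n$,

$$e^{-1}\int x^t\nabla^2\tilde F(z)x\,dp\le s_\lambda(\nabla\tilde F(z),p).$$

Hence $G(z)=e\tilde F(z/e)$ satisfies (2.2). Since $\Phi$ is homogeneous, Lemma 2 gives $\Phi\le G\le\Phi+e(R_n+d+1)$. Letting $\lambda$ decrease to $R_n/n$, we obtain

$$V_n\le R_n+e(R_n+d+1)\le4(R_n+d+1).\qquad∎$$

*Remark.* By Lemma 1, the decision in (3.3) may be taken to be Bayes for a distribution $\tilde p$ computed from the past. The rule thus has the same form as the rule of [1], with a different choice of $\tilde p$.

We next compare arbitrary markets with i.i.d. markets.

**THEOREM 2.** *Assume the hypotheses of Theorem 1. If $W^*$ is affine, then $R_n=\bar R_n=0$. Otherwise:*

(a) *If the problem is mixable, then $R_n$ and $\bar R_n$ are both of exact order $\ln n$.*

(b) *If it is not mixable, then $\bar R_n/\ln n\to\infty$, and hence $R_n/\ln n\to\infty$.*

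(c) *In either case, for all sufficiently large $n$,*

$$R_n\le C\,d\,\frac{\ln n}{\ln\ln n}\,\bar R_n. \tag{3.6}$$

*Remark.* The necessity of mixability in [17] concerns bounded regret against experts whose advice varies with time. Part (b) shows that it is needed even for logarithmic regret against constant decisions in an i.i.d. market.

*Proof.* If $W^*$ is affine, a Bayes decision for a distribution of full support is best in every state, and there is no regret. Assume from now on that $W^*$ is not affine.

Part (a) follows from (2.6) with $\lambda=0$ and from Lemma 5.

For (b), suppose that $h$ is bounded. By Lemma 4, inequality (2.5) holds with one $\eta$ for all $\lambda>0$. By compactness of $A$ it holds for $\lambda=0$. So in a problem that is not mixable, $h$ is unbounded. By (2.7), $\liminf\bar R_n/\ln n\ge h(\lambda)/1024$ whenever $h(\lambda)\ge32$, and (b) follows.

For (c), let $n\ge3$, $\Lambda=d\ln n$ and $g=\inf_\lambda[n\lambda/\Lambda+h(\lambda)]$. Lemma 4 gives $R_n\le2+2\Lambda(1+g)$. If $g\ge64$, take $\lambda=g\Lambda/(2n)$, so that $h(\lambda)\ge g/2$. The right side of (2.7) increases with $h$, and therefore $\bar R_n\ge(g/2048)\ln(1+\Lambda)$. For every value of $g$ it follows that

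$$R_n\le C\Lambda\Big(1+\frac{\bar R_n}{\ln(1+\Lambda)}\Big). \tag{3.7}$$

By Lemma 5, the second term in parentheses eventually exceeds the first. ∎

## 4. EXAMPLE

The dependence on $n$ in (3.6) cannot be improved.

**THEOREM 3.** *There is a problem with four states and payoffs in $[-1,1]$ such that, for infinitely many $n$,*

$$R_n\ \ge\ c\,\frac{\ln n}{\ln\ln n}\,\bar R_n\ >\ 0.$$

The envelope will be a sum of rounded corners indexed by the nodes of a binary tree. A market that changes its distribution can exploit a whole branch of them. A fixed distribution is close to only a few that are sharp. We first construct a problem for one horizon and then combine infinitely many.

*Proof.* Fix a large integer $L$ and a number $\theta_0\in[0,1/8]$. For $1\le j\le L$ put

$$n=L^9\,32^{2L},\qquad \ell_j=L^{-4}32^{-j},\qquad m_j=L^3\ell_j,\qquad \tau_j=32^{2(j-L)}. \tag{4.1}$$

Then $n\tau_j\ell_j^2=L$, and $\ln n$ is of order $L$. Describe a distribution $p=(p_0,p_1,p_2,p_3)$ by the coordinates $\tau,\theta,t$ given by

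$$\tau=p_1+p_2+p_3,\qquad \tau\theta=p_1-p_2,\qquad \tau t=2Lp_3 .$$

A *node* of level $j\le L$ is a string of signs $J=(\varepsilon_1,\dots,\varepsilon_{j-1})$, and it has mass $m_j$. A node of level $l$ and all its extensions have total mass at most $2m_l$. Two distinct strings *split at level $l$* if their longest common prefix has length $l-1$.

Let $q(y)=\max_{0\le\gamma\le1}(2\gamma y-\gamma^2)$. This function is nondecreasing, vanishes for $y\le0$, and satisfies $(1+y_+)/2\le1+q(y)\le2(1+y_+)$. For a node $J$ of level $j$, define

$$\delta_J=\theta-\theta_0-\sum_{i<j}\varepsilon_i\ell_i(t-i),\qquad \omega_j=\frac{\ell_j}{64}\big(1+q(t-j)\big)+\chi, \tag{4.2}$$

where

$$\chi=L^{-3}\sum_{i=1}^Lq\Big(i+1-t-\frac{\tau_i}\tau\Big).$$

Let $\omega_{j,\gamma}$ be obtained from $\omega_j$ by replacing each of the $L+1$ terms $q(y)$ by $2\gamma y-\gamma^2$, each with its own $\gamma\in[0,1]$. Thus $\omega_j=\max_\gamma\omega_{j,\gamma}$.

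A decision at node $J$ consists of these $\gamma$'s and a number $\beta\in[-1,1]$. Its expected payoff is

$$m_j\big\{\beta\,\tau\delta_J+\tfrac12(1-\beta^2)\,\tau\omega_{j,\gamma}\big\}. \tag{4.3}$$

Both $\tau\delta_J$ and $\tau\omega_{j,\gamma}$ are affine in $(p_1,p_2,p_3)$, with coefficients bounded by $C$. So (4.3) defines a payoff vector. The investor makes a decision at every node and receives the sum of the payoffs. Let $A$ be the convex hull of the resulting vectors; their entries are at most $C/L$ in absolute value. The Bayes value $\beta^*$ at node $J$ is $\delta_J/\omega_j$ truncated to $[-1,1]$.

Put $w_j=\ell_j(1+|t-j|)$. These numbers decrease with $j$, and

$$\omega_j\le w_j/32+\chi. \tag{4.4}$$

If nodes $I$ and $J$ split at level $l$ and $|t-l|\ge1/2$, then

$$|\delta_I-\delta_J|\ge w_l/4. \tag{4.5}$$

Indeed, the term $i=l$ of the difference has size at least $w_l/3$, while the later terms total at most $2w_l\sum_{k\ge1}k32^{-k}<w_l/12$. The term $i=l$ also determines the sign.

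*Arbitrary markets.* For $\varepsilon\in\{\pm1\}^L$, let $a_\varepsilon$ be the decision that takes $\beta=\varepsilon_l$ at node $J$, where $l$ is the level at which $\varepsilon$ and $J$ split. The points $a_i=E[a_\varepsilon\mid\varepsilon_1,\dots,\varepsilon_i]$ form a tree.

Consider its $i$th step, taken at the node $I=(\varepsilon_1,\dots,\varepsilon_{i-1})$. Choose $p$ with $\tau=\tau_i$, $t=i$ and $\delta_I=0$. Then $|\theta|\le1/4$ and $p_3\le\tau_i/2$, so $p$ is a distribution with $p_1\ge\tau_i/8$. Also $\chi=0$, because $k+1\le32^{2k}$ for every integer $k$.

Changing $\varepsilon_i$ from $-1$ to $1$ lowers no $\beta$, and it raises the $\beta$ at $I$ from $-1$ to $1$. In state 1 every $\delta_J$ is at least $1/2$. Hence the payoff of $v_i$ in state 1 is at least $m_i/2$, and

$$\int(v_i\cdot x)^2dp\ge\tau_im_i^2/32 .$$

Next, let $\varepsilon$ extend $I$. We bound the regret of $a_\varepsilon$ under $p$.

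- A node $J$ that is neither $I$ nor an extension of $I$ splits from $I$ at some level $l<i$. By (4.4) and (4.5), $\delta_J$ has sign $\varepsilon_l$ and size at least $\omega_j$. So $a_\varepsilon$ is Bayes at $J$.
- At $I$ and its extensions, $|\delta_J|\le\ell_i$ and $\omega_j\le\ell_i$. The regret at such a node is at most $3m_j\tau_i\ell_i$.

Summing over nodes and averaging over $\varepsilon$ gives

$$W^*(p)-W(a_{i-1},p)\le6\tau_im_i\ell_i=6L^4/n .$$

For $\lambda\le L^4/n$, every step therefore has $Q_\lambda\ge L^3/224$, and $D(\lambda)\ge L^4/224$. For larger $\lambda$ we have $n\lambda\ge L^4$. Theorem 1 gives

$$R_n\ge cL^4. \tag{4.6}$$

*Independent markets.* Let the states be i.i.d. with law $p$. After $k\ge1$ periods, form the empirical distribution $\hat p$. At each node choose the $\gamma$'s to maximize $\tau\omega_{j,\gamma}$ under $\hat p$, and then choose $\beta$ to maximize (4.3) under $\hat p$. The first period costs at most 2. If $\tau=0$ there is no further regret, so assume $\tau>0$.

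Put $\zeta=\sum_{x=1}^3|\hat p_x-p_x|$. Binomial moments give $E\zeta^2\le3\tau/k$, and $E\zeta^4\le C(\tau/k)^2$ when $k\tau\ge1/4$. The regret at node $J$ is at most

$$m_j\big\{\tau(\omega_j-\omega_{j,\gamma})+r\big\},$$

where $r$ is the loss from using $\beta$ instead of $\beta^*$ in $\tau[\beta\delta_J+\frac12(1-\beta^2)\omega_j]$.

Each $\gamma$ maximizes a quadratic whose coefficients are in error by at most $CL\zeta$. If $\gamma^*$ is the true maximizer, the loss in this quadratic lies between $\tau(\gamma-\gamma^*)^2$ and $CL\zeta|\gamma-\gamma^*|$. It is thus at most $CL^2\zeta^2/\tau$. The multipliers of these quadratics in (4.2) sum to at most 1. Over all nodes and periods, the $\gamma$'s therefore cost at most $CL\ln n\le CL^2$.

In the same way,

$$\tau\omega_j(\beta-\beta^*)^2/2\le r\le C\zeta|\beta-\beta^*|,$$

so $Er\le C\min\{\sqrt{\tau/k},\,1/(k\omega_j)\}$. Summing over $k$, we bound the total cost of $\beta$ at node $J$ by

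$$Cm_jf(\omega_j),\qquad\text{where } f(\omega)=\omega^{-1}\ln(e^2+n\tau\omega^2). \tag{4.7}$$

The function $f$ is decreasing.

A better bound holds when $|\delta_J|\ge2\omega_j$. Then $r\ge\tau|\delta_J||\beta-\beta^*|/2$, so $r=0$ unless $\zeta\ge c\tau|\delta_J|$. For $k\le1/(\tau\delta_J^2)$ use $Er\le C\sqrt{\tau/k}$. For larger $k$ we have $k\tau\ge1/4$, and the fourth moment gives $Er\le C/(k^2\tau|\delta_J|^3)$. The total cost is then at most

$$Cm_j/|\delta_J|. \tag{4.8}$$

We now sum over nodes. If $\chi\ge L^{-3}/4$, then (4.7) gives a total of at most $CL^3$.

Suppose instead that $\chi<L^{-3}/4$. We claim that $\tau\le C\,32^{2(t-L)}$. This is trivial for $t\ge L$. For $t<L$, the term $i=\max\{1,\lceil t\rceil\}$ of $\chi$ forces $\tau<2\tau_i$, which proves the claim. Consequently $n\tau\ell_j^2\le CL\,32^{2(t-j)}$, and

$$m_jf(\omega)\le CL^3\ln L\qquad\text{whenever }\ \omega\ge\ell_j\big(1+(t-j)_+\big)/128. \tag{4.9}$$

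In particular, no single node costs more than $CL^3\ln L$.

At most one level $l_0$ has $|t-l_0|<1/2$. If there is one, divide the nodes into three classes: those of level at most $l_0$, the deeper ones with $\varepsilon_{l_0}=1$, and the deeper ones with $\varepsilon_{l_0}=-1$. Otherwise use a single class. Within a class, (4.5) applies to every pair.

Fix a class, and let $I$ minimize $|\delta_I|$ in it. Group the other nodes $J$ of the class by the level $l$ at which they split from $I$. Group $l$ has mass at most $2m_l$, and its nodes satisfy

$$|\delta_J|\ge w_l/8,\qquad \omega_j\le w_l/32+\chi.$$

- If $\chi\le w_l/32$, then (4.8) applies, and the group costs at most $Cm_l/w_l=CL^3/(1+|t-l|)$. These costs sum to at most $CL^3\ln L$.
- The remaining groups are those with $l\ge l_1$, for some $l_1$. Their total mass is at most $3m_{l_1}$, and all their nodes have $\omega_j\ge\chi>w_{l_1}/32$. By (4.7) and (4.9), they cost at most $CL^3\ln L$.

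Thus, for every $p$, the rule has regret at most $CL^3\ln L$, and

$$\bar R_n\le CL^3\ln L. \tag{4.10}$$

*One problem for infinitely many horizons.* Take copies of the construction with $\theta_0=2^{-i-2}$ and rapidly increasing $L=L_i$, for $i=1,2,\dots$. Let $n_i$ be their horizons. The investor decides in every copy and receives the sum. The sum converges uniformly and lies in $[-1,1]$ if the $L_i$ are large enough.

In each copy, $|\delta_J-(\theta-\theta_0)|+\omega_j\le C/L$ for all $p$ with $\tau>0$. Hence $\beta=\operatorname{sgn}(\theta-\theta_0)$ is Bayes at every node once $|\theta-\theta_0|>C/L$. Choose the $L_i$ so that the intervals $|\theta-\theta_0|\le C/L$ are disjoint. The distributions used in the tree of copy $i$ lie in its interval, so each other copy has one fixed decision that is Bayes for all of them. Therefore (4.6) holds for the sum at $n=n_i$.

In an i.i.d. market, (4.7) and the bound for the $\gamma$'s hold at every horizon. So the earlier copies add at most $K_i\ln n_i$ to the regret, where $K_i$ depends only on $L_1,\dots,L_{i-1}$. The later copies add at most $Cn_i\sum_{k>i}1/L_k$. If the $L_i$ increase fast enough, both amounts are at most $L_i^3$, and (4.10) holds as well.

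The ratio of the bounds (4.6) and (4.10) is $cL/\ln L$, which has the order of $\ln n/\ln\ln n$. Finally, (4.6) shows that $W^*$ is not affine, so $\bar R_n>0$ for large $n$ by Lemma 5. ∎

## 5. CONCLUDING REMARKS

A single pair of nearly Bayes decisions determines whether the regret is logarithmic. It does not determine the order of the regret in general. By (2.7), the one-step quantity $\inf_\lambda[n\lambda+h(\lambda)]$ is at most $C(\bar R_n+1)$. In the example it therefore falls short of $R_n$ by a factor of order at least $\ln n/\ln\ln n$. A market that changes its distribution can present one close choice after another, and trees count these choices.

The rule (3.3) uses $A$, $X$ and the horizon, and we make no claim about the cost of computing it. The results require bounded payoffs of finite dimension. They cover every bounded utility on a finite market, but in general they do not cover logarithmic utility on a continuum of stock vectors. We have not determined the largest order of $R_n/\bar R_n$ for two or three states.
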